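\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate,hyperref}

\newcommand{\D}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\co}[1]{\overline{#1}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\rng}{\mathit{rng}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\myqed}{\textsc{Q.E.D.}}

\begin{document}

\title{How Elusive, When Coverable: Completeness Classes of Effective Abstract Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness Classes of Effective Abstract Domains}
\institute{}
\maketitle

\begin{abstract}
A program is locally complete for an abstract domain and a precondition when abstracting the precondition does not change the abstraction of the output. Carpenter and Giacobazzi placed the class of these programs in $\Pi^0_2$, conjectured that it is not $\Pi^0_2$-hard, and proved that it has a computably enumerable covering. We sharpen both results for \emph{effective} domains: continuous domains in which membership in the abstraction of a finite set is uniformly decidable.
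The class is $\Pi^0_2$-complete if and only if the precondition is infinite, its abstraction adds infinitely many states, and some abstract element is not finitely generated. The conjecture therefore fails for intervals. In every other case the class is $\Delta^0_2$, and we compute its exact level in the Ershov hierarchy whenever this level is finite.
We then characterize when the locally incomplete programs have a covering. For effective domains that have decidable elements and are closed under unions of chains, we determine the pairs of preconditions to which the covering theorem extends, and prove that it extends to all finite families exactly when the domain has no infinite ascending chain. Finally, the globally incomplete programs of an effective domain always have a covering, while the globally complete ones have none for intervals, zones or octagons.
\keywords{Abstract interpretation \and local completeness \and index sets \and Ershov hierarchy \and computable coverings}
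\end{abstract}

\section{Introduction}

An undecidability theorem puts a property beyond the reach of algorithms, but it rarely says which feature of the property is to blame. An exact classification does, because it has to account for the easy instances as well as the hard ones. We look for such a classification of precision in program analysis.

\smallskip

In abstract interpretation \cite{CC77,CC79} a program is evaluated on approximate descriptions of sets of states. The descriptions form an abstract domain $A$, and a closure operator $\rho$ sends each set to its best description. A function $f$ is \emph{locally complete} on a precondition $I$ when $\rho(f(I))=\rho(f(\rho(I)))$, so that no false alarm can result from approximating $I$ \cite{BGGR21}. It is \emph{globally complete} when this holds for every $I$ \cite{GRS00}. We write $\CC(A,I)$ and $\CC(A)$ for the corresponding classes of programs.

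\subsection{The problem}

Carpenter and Giacobazzi \cite{CG26} proved two theorems about $\CC(A,I)$. The first says that the class is elusive. Apart from degenerate cases, both it and its complement are productive, and for decidable continuous domains they lie in $\Pi^0_2$ and $\Sigma^0_2$ respectively. The second says that for such domains the class is coverable: it has a computably enumerable (c.e.) subset that computes the same functions.

The first theorem leaves a gap between its two bounds, and \cite{CG26} ends with the conjecture that $\CC(A,I)$ is not $\Pi^0_2$-hard. The second concerns completeness on a single precondition. It does not apply to a procedure that is analyzed in two calling contexts, or to global completeness. For the complement of $\CC(A,I)$ it is argued informally in \cite{CG26} that coverings need not exist, but no criterion is given.

\subsection{Main contribution}

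We work with \emph{effective} domains, in which $\rho$ is continuous and the relation $x\in\rho(F)$ is decidable for finite sets $F$. The covering program of \cite{CG26} already evaluates this relation, and without some assumption of this kind the class need not be arithmetical (Example~\ref{ex:noneff}). Let $G=\rho(I)\setminus I$, let $h$ be the height of $A$, and put
\[
 n=\min\{\,2|I|+1,\ 2|G|,\ 2h\,\}\in\omega\cup\{\infty\}.
\]
Our main result, Theorem~\ref{thm:main}, is a trichotomy that holds for every effective domain and every c.e.\ precondition.
\begin{itemize}
\item If $n$ is finite, the complement of $\CC(A,I)$ is many-one complete for the $n$-c.e.\ sets.
\item If $n=\infty$ and every element of $A$ is finitely generated, then $\CC(A,I)$ is $\Delta^0_2$ and lies at no finite level of the Ershov hierarchy.
\item In the remaining case $\CC(A,I)$ is $\Pi^0_2$-complete.
\end{itemize}
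The last case occurs for intervals with the even numbers as precondition, which refutes the conjecture. In the middle case we find the exact transfinite level when $A$ has a computable ordinal rank and $G$ has an infinite c.e.\ subset (Theorem~\ref{thm:rank}). We also determine the effective domains for which $\CC(A)$ is $\Pi^0_2$-complete (Theorem~\ref{thm:global}).

\smallskip

The second group of results concerns coverings, again for effective domains.
\begin{itemize}
\item The locally incomplete programs, when there are any, are coverable if and only if $I$ is decidable, or $G$ is infinite and the top of $A$ is not finitely generated (Theorem~\ref{thm:incomplete}).
\item For decidable domains, the covering theorem of \cite{CG26} extends to every finite family of preconditions that is acyclic, in a sense defined below. If all elements of $A$ are finitely generated, it extends to every finite family (Theorem~\ref{thm:several}). For two preconditions and domains closed under unions of chains, these are the only coverable cases (Theorem~\ref{thm:pairs}).
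\item The globally incomplete programs are always coverable. The globally complete ones are not coverable for intervals, zones, octagons, or any finite domain whose least element is coinfinite (Theorem~\ref{thm:globalcover}).
\end{itemize}

\subsection{Related works}

The closest work is \cite{CG26}, from which we take the extensional definition of the classes and the question of covering them. The idea of repairing a program by cancelling outputs, and the resulting fix-point description of local completeness, are also due to \cite{CG26}. Our Lemma~\ref{lem:alternate} and Theorem~\ref{thm:several} generalize its productivity and covering theorems. Completeness classes were introduced by Giacobazzi, Logozzo and Ranzato \cite{GLR15}, who proved that they are not c.e.\ for non-trivial abstractions. Similar negative results are known for partial completeness \cite{CDG22} and for best correct approximations \cite{GR25}. Computable models of abstract domains are studied in \cite{CGR18}.

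Our tools from recursion theory are classical. The difference hierarchy is Ershov's \cite{Ershov}, and alternating chains of finite objects are the standard means of locating index sets in it; see \cite{Grassin74,Selivanov85}. The link between finite generation, convergence in the limit and ordinal counters is familiar in inductive inference, through the work of Stephan and Ventsov \cite{SV01} and of de Brecht et al.\ \cite{BKTY07}. A c.e.\ covering amounts to a computable numbering of a family of functions. Veldhuizen \cite{Veldhuizen06} discusses the same notion as the capture of a property by a programming language. Our diagonal arguments adapt the usual proof that the total computable functions have no such numbering.

\section{Preliminaries}

We fix notation and recall the facts that we use. Background on recursion theory can be found in \cite{Soare87}.

\subsection{Recursion theory}

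The set $\D$ of states is infinite and computably identified with $\omega$. We fix an acceptable numbering $\varphi_e$ of the partial computable functions on $\D$, and write $W_e=\dom(\varphi_e)$. Functions are identified with their graphs, and $f(X)$ is the set of values taken by $f$ on $X\cap\dom(f)$. Finite sets and functions are always given as explicit lists. The finite part of $\varphi_e$ enumerated in $s$ steps is $\varphi_{e,s}$, with $\varphi_{e,0}=\varnothing$. Likewise $X_s$ is the finite part of a c.e.\ set $X$ enumerated in $s$ steps.

We often define a function $f_z$ by enumerating its graph uniformly in $z$. The s-m-n theorem then gives an index of $f_z$ as a total computable function of $z$. During such a construction, the \emph{fresh} element of an infinite c.e.\ set is its first element, in a fixed enumeration, on which $f_z$ is not yet defined.

Hardness and completeness for a class of sets refer to many-one reductions. The set $\Inf=\{z\mid W_z\text{ is infinite}\}$ is $\Pi^0_2$-complete. A set is \emph{$n$-c.e.}, or in $\Sigma^{-1}_n$, if its characteristic function is $\lim_s a(z,s)$ for a computable $0/1$-valued function $a$ such that, for each $z$, $a(z,0)=0$ and $a(z,s)$ changes at most $n$ times. These classes form a strict hierarchy inside $\Delta^0_2$, and their union consists of the Boolean combinations of c.e.\ sets \cite{Ershov}.

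We also need the even transfinite levels. A computable well-ordering of type $\alpha$ gives one of type $2\cdot\alpha$, whose elements are the ordinals $2\delta+b$ with $\delta<\alpha$ and $b\in\{0,1\}$. A set $X$ is in $\Sigma^{-1}_{2\cdot\alpha}$ if there are uniformly c.e.\ sets $R_\gamma$, $\gamma<2\cdot\alpha$, such that $z\in X$ exactly when the least $\gamma$ with $z\in R_\gamma$ exists and is odd. This class depends on the chosen well-ordering.

\subsection{Abstract domains and completeness}

As in \cite{CG26}, an abstract domain is given by a monotone, extensive and idempotent map $\rho$ from c.e.\ subsets of $\D$ to c.e.\ subsets of $\D$. We identify $A$ with the set of fix-points of $\rho$. The domain $\{\D\}$ is denoted by $\top$. A domain is \emph{decidable} if each of its elements is a decidable set. It is \emph{continuous} if $\rho(X)=\bigcup\{\rho(F)\mid F\subseteq X\text{ finite}\}$ for every c.e.\ set $X$.

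A \emph{precondition} is a c.e.\ set $I$, and its \emph{gap} is $G=\rho(I)\setminus I$. The gap need not be c.e. A partial computable $f$ is \emph{complete on $I$} if $\rho(f(I))=\rho(f(\rho(I)))$. By the closure laws this is equivalent to each of the inclusions
\begin{equation}\label{eq:complete}
 f(\rho(I))\subseteq\rho(f(I)),\qquad\qquad f(G)\subseteq\rho(f(I)).
\end{equation}
We put $\CC(A,I)=\{e\mid\varphi_e\text{ is complete on }I\}$ and $\CC(A)=\bigcap_I\CC(A,I)$.

A \emph{covering} of an extensional class $S$ of programs is a set $S'\subseteq S$ with $\{\varphi_e\mid e\in S'\}=\{\varphi_e\mid e\in S\}$. The class is \emph{coverable} if it has a c.e.\ covering. It then has a decidable one too, since by padding we can replace the enumerated programs with equivalent programs in increasing order. Our negative results use the following observation: if $S'$ is c.e.\ and $\sigma$ is a finite function, then $\{e\in S'\mid\sigma\subseteq\varphi_e\}$ is c.e., uniformly in $\sigma$.

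\section{Effective abstract domains}

\begin{definition}
An abstract domain is \emph{effective} if it is continuous and the relation $x\in\rho(F)$, between states $x$ and finite sets $F$, is decidable.
\end{definition}

The hypotheses stated in \cite{CG26} are decidability and continuity. The proofs there also treat $x\in\rho(F)$ as a computable test, for instance in the loop guard of the covering program. The next example shows that a uniformity assumption of this kind has to be made.

\begin{example}\label{ex:noneff}
Let $M\subseteq\omega$ be arbitrary. Partition $\D=\omega$ into the blocks $\{2k,2k+1\}$ for $k\in M$ and singletons elsewhere. Let $A$ consist of $\varnothing$, $\D$ and the blocks. This domain is decidable and continuous. For $I=\{0,2\}$ we have $\rho(I)=\D$, and the function $\{(0,2k),(2,2k),(4,2k+1)\}$ is complete on $I$ if and only if $k\in M$. So $M$ reduces to $\CC(A,I)$, which need not be arithmetical.
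\end{example}

An element of $A$ is \emph{finitely generated} if it is $\rho(F)$ for a finite $F$. We call $A$ \emph{Noetherian} if all its elements are finitely generated. In a continuous Noetherian domain, $\rho(X)$ is generated by a finite subset of $X$. The \emph{height} $h$ of $A$ is the supremum in $\omega\cup\{\infty\}$ of the lengths $m$ of chains $C_0\subsetneq\dots\subsetneq C_m$ in $A$. A sequence of states $y_0,y_1,\dots$ is \emph{growing} if $y_k\notin\rho(\{y_0,\dots,y_{k-1}\})$ for all $k$.

\begin{lemma}\label{lem:basic}
Let $A$ be an abstract domain.
\begin{enumerate}[(i)]
\item For every finite $m\le h$ there is a growing sequence of length $m$.
\item If $A$ is effective and not Noetherian, there is an infinite computable growing sequence. In particular $h=\infty$.
\item If $A$ is continuous, then $\CC(A)=\bigcap\{\CC(A,F)\mid F\text{ finite}\}$.
\end{enumerate}
\end{lemma}

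\begin{proof}
(i) Given $C_0\subsetneq\dots\subsetneq C_m$, choose $y_k\in C_{k+1}\setminus C_k$.
(ii) Let $C\in A$ not be finitely generated. To find $y_k$, enumerate $C$ until an element outside $\rho(\{y_0,\dots,y_{k-1}\})$ appears.
(iii) Let $f$ be complete on all finite sets and let $x\in\rho(X)\cap\dom(f)$. Then $x\in\rho(F)$ for a finite $F\subseteq X$, so $f(x)\in\rho(f(F))\subseteq\rho(f(X))$. \myqed
\end{proof}

We call $A$ \emph{chain-closed} if the union of every ascending sequence of its elements belongs to $A$. The ascending chain condition (ACC) implies that $A$ is Noetherian. For chain-closed domains the converse holds, because a finite set generating the union of a chain lies in one of its members.

\begin{example}
The following domains are effective, decidable and chain-closed. Signs and parity are finite. The affine subspaces of $\mathbb{Q}^d$, with $\varnothing$, have height $d+1$. The congruences on $\ZZ$, namely $\varnothing$ and the sets $c+m\ZZ$ with $m\ge0$, satisfy the ACC and have infinite height. Intervals, zones and octagons on $\ZZ^d$ are not Noetherian, since $\ZZ^d$ is not finitely generated.
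\end{example}

\section{The complexity of completeness classes}

Throughout this section $I$ is a precondition with gap $G$, and
\[
 n(A,I)=\min\{\,2|I|+1,\ 2|G|,\ 2h\,\}.
\]

\subsection{A trichotomy for local completeness}

As the graph of a function is enumerated, a new value on $G$ can destroy completeness and a new value on $I$ can restore it. The number $n(A,I)$ counts how often this can happen. The resulting lower bound needs no hypothesis on the domain.

\begin{lemma}\label{lem:alternate}
For every abstract domain $A$ and every finite $m\le n(A,I)$, the class $\co{\CC(A,I)}$ is $\Sigma^{-1}_m$-hard.
\end{lemma}

\begin{proof}
We have $\lceil m/2\rceil\le\min\{|G|,h\}$ and $\lfloor m/2\rfloor\le|I|$. Choose distinct $g_k\in G$ and a growing sequence $y_k$ for $k<\lceil m/2\rceil$, and distinct $x_k\in I$ for $k<\lfloor m/2\rfloor$. For $j\le m$ let $\sigma_j$ consist of the first $j$ pairs of the list
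\[
 (g_0,y_0),\ (x_0,y_0),\ (g_1,y_1),\ (x_1,y_1),\ \dots
\]
If $j$ is even, then $\sigma_j(G)=\sigma_j(I)$ and $\sigma_j$ is complete on $I$. If $j=2k+1$, then $y_k\in\sigma_j(G)$ and $\sigma_j(I)=\{y_0,\dots,y_{k-1}\}$, so $\sigma_j$ is incomplete on $I$.

Let $X$ be $m$-c.e. Enumerate $\sigma_j$ into $f_z$ when the approximation to $X$ at $z$ changes for the $j$-th time. The total number of changes is odd exactly when $z\in X$. Hence $z\in X$ if and only if $f_z$ is incomplete on $I$. \myqed
\end{proof}

The hypotheses of the productivity theorem of \cite{CG26} are $A\ne\top$, $G\ne\varnothing$ and $I\ne\varnothing$. Together they say that $n(A,I)\ge2$. Since the halting set and its complement are both $2$-c.e., that theorem follows from the case $m=2$.

\begin{theorem}\label{thm:main}
Let $A$ be effective, let $I$ be a precondition, and let $n=n(A,I)$.
\begin{enumerate}[(i)]
\item If $n$ is finite, then $\co{\CC(A,I)}$ is $\Sigma^{-1}_n$-complete.
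\item If $n=\infty$ and $A$ is Noetherian, then $\CC(A,I)$ is $\Delta^0_2$ and is not a Boolean combination of c.e.\ sets.
\item If $n=\infty$ and $A$ is not Noetherian, then $\CC(A,I)$ is $\Pi^0_2$-complete.
\end{enumerate}
In particular, $\CC(A,I)$ is $\Pi^0_2$-hard if and only if $I$ and $G$ are infinite and $A$ is not Noetherian.
\end{theorem}

\begin{proof}
Let $H=G$ if $G$ is finite, and $H=\rho(I)$ otherwise. In both cases $H$ is c.e. By (\ref{eq:complete}) and continuity,
\begin{equation}\label{eq:pi2}
 e\in\CC(A,I)\iff\forall t\,\exists s.\ \varphi_{e,t}(H_t)\subseteq\rho(\varphi_{e,s}(I_s)).
\end{equation}
The inclusion is decidable, which gives the $\Pi^0_2$ bound of \cite{CG26}. For a given $e$ put
\[
 L_s=\rho(\varphi_{e,s}(I_s)),\qquad U_s=\rho(\varphi_{e,s}(I_s\cup H_s)).
\]

(i) Hardness is Lemma~\ref{lem:alternate}. For membership, let $a(e,s)=0$ if $\varphi_{e,s}(H_s)\subseteq L_s$, that is, if $L_s=U_s$. Let $a(e,s)=1$ otherwise. This function is computable and $a(e,0)=0$.

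Since $n$ is finite, one of $|G|$, $|I|$ and $h$ is finite. In the first case $\varphi_{e,s}(H_s)$ is eventually constant, and in the other two $L_s$ is. Either way, (\ref{eq:pi2}) shows that $a(e,s)$ converges, with limit $0$ exactly when $e\in\CC(A,I)$.

It remains to count the changes. A change from $0$ to $1$ gives $U_s=L_s\subseteq L_{s+1}\subsetneq U_{s+1}$, so there are at most $h$ of them. Such a change also enlarges $\varphi_{e,s}(H_s)$, so there are at most $|G|$ of them when $G$ is finite. A change from $1$ to $0$ enlarges $\varphi_{e,s}(I_s)$, so there are at most $|I|$ of those. The two kinds alternate, starting with the first. The total is therefore at most $n$.

\smallskip
(ii) The set $\rho(\varphi_e(I))$ is generated by a finite subset of $\varphi_e(I)$, so $L_s$ is eventually constant. The two quantifiers in (\ref{eq:pi2}) can therefore be exchanged, and the class is also $\Sigma^0_2$. By Lemma~\ref{lem:alternate} its complement is hard for every finite level of the Ershov hierarchy, so it belongs to none of them.

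\smallskip
(iii) The sets $I$ and $G$ are infinite, and Lemma~\ref{lem:basic} provides an infinite computable growing sequence $(y_k)$. We reduce $\Inf$ to $\CC(A,I)$. Since $G$ may have no infinite c.e.\ subset, the reduction guesses points of $G$ and repairs the wrong guesses. Given $z$, enumerate $f_z$ in rounds $k=0,1,\dots$ as follows.
\begin{enumerate}
\item Let $g_k$ be the fresh element of $\rho(I)$ and set $f_z(g_k)=y_k$.
\item Wait until $g_k$ appears in $I$ or more than $k$ elements appear in $W_z$.
\item Let $x_k$ be the fresh element of $I$ and set $f_z(x_k)=y_k$.
\end{enumerate}
If every round ends, then $f_z(I)=\rng(f_z)$ and $f_z$ is complete on $I$. If round $k$ waits forever, then $g_k\in G$ and $f_z(I)\subseteq\{y_0,\dots,y_{k-1}\}$, so $f_z$ is incomplete on $I$.

If $W_z$ is infinite, every round ends. Conversely, suppose that every round ends. By step~1, each element of $\rho(I)$ eventually enters $\dom(f_z)$. The points $x_k$ lie in $I$, so each element of $G$ is some $g_k$. Thus $g_k\notin I$ for infinitely many $k$, and for each of these $|W_z|>k$. Hence $W_z$ is infinite.

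\smallskip
The final assertion follows because no $\Delta^0_2$ set is $\Pi^0_2$-hard, and because $h=\infty$ when $A$ is not Noetherian. \myqed
\end{proof}

\begin{example}
For intervals on $\ZZ$ and $I=2\ZZ$, the class $\CC(A,I)$ is $\Pi^0_2$-complete. For the precondition $I=\{0,10\}$ used as an example in \cite{CG26}, we get $n=\min\{5,18,\infty\}=5$, so the incomplete programs form a $\Sigma^{-1}_5$-complete set. For affine subspaces of $\mathbb{Q}^d$, with $I$ and $G$ infinite, they form a $\Sigma^{-1}_{2d+2}$-complete set.
\end{example}

\subsection{Transfinite levels}

Case (ii) can be refined when the chains of $A$ are measured by computable ordinals. If $A$ satisfies the ACC, define
\[
 \rk(C)=\sup\{\rk(C')+1\mid C'\in A,\ C\subsetneq C'\}.
\]
We say that $A$ has \emph{computable rank $\alpha$} if $\alpha=\rk(\rho(\varnothing))$ and the map $F\mapsto\rk(\rho(F))$ on finite sets is computable with respect to some computable well-ordering of type $\alpha+1$. The class $\Sigma^{-1}_{2\cdot\alpha}$ below refers to that well-ordering.

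\begin{theorem}\label{thm:rank}
Let $A$ be effective with computable rank $\alpha$. If $I$ is infinite and $G$ has an infinite c.e.\ subset, then $\co{\CC(A,I)}$ is $\Sigma^{-1}_{2\cdot\alpha}$-complete.
\end{theorem}

\begin{proof}
For $\delta<\alpha$, put $e$ into $R_{2\delta}$ if some finite $F\subseteq\varphi_e(I)$ has $\rk(\rho(F))\le\delta$. Define $R_{2\delta+1}$ in the same way from $\varphi_e(\rho(I))$. These sets are uniformly c.e. Let $\lambda$ and $\mu$ be the ranks of $\rho(\varphi_e(I))$ and $\rho(\varphi_e(\rho(I)))$. Then $\mu\le\lambda\le\alpha$, and $\mu<\lambda$ exactly when $e\notin\CC(A,I)$. As $A$ is Noetherian, $e\in R_{2\delta}$ iff $\lambda\le\delta$, and $e\in R_{2\delta+1}$ iff $\mu\le\delta$. So the least $\gamma$ with $e\in R_\gamma$ exists and is odd exactly when $\mu<\lambda$. This proves membership.

For hardness, let $X$ be defined by an arbitrary uniformly c.e.\ family $(R_\gamma)_{\gamma<2\cdot\alpha}$, and let $P\subseteq G$ be infinite and c.e. Given $z$, we maintain a finite function $f_z$ and a counter $\gamma=2\delta+b$, starting from $\varnothing$ and $2\cdot\alpha$. The invariant is that $\rk(\rho(\rng(f_z)))\ge\delta$, and that $f_z$ is incomplete on $I$ iff $b=1$. Whenever $z$ appears in some $R_{\gamma'}$ with $\gamma'=2\delta'+b'<\gamma$, we act as follows and set the counter to $\gamma'$. Write $Y$ for the current range of $f_z$.

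If $b'=0$, give each element of $Y$ a fresh preimage in $I$. This makes $f_z$ complete on $I$ and leaves its range unchanged.

If $b'=1$, then $\delta'<\delta$, so some $C\in A$ with $C\supsetneq\rho(Y)$ has rank at least $\delta'$. Any $y\in C\setminus\rho(Y)$ satisfies $\rk(\rho(Y\cup\{y\}))\ge\delta'$. We can therefore find by search some $y\notin\rho(Y)$ satisfying this inequality. Map the fresh element of $P$ to $y$. This makes $f_z$ incomplete on $I$.

Both actions preserve the invariant. The counter settles on the least $\gamma$ with $z\in R_\gamma$, or stays at $2\cdot\alpha$ if there is none. Hence $z\in X$ iff $f_z$ is incomplete on $I$. \myqed
\end{proof}

\begin{example}\label{ex:rank}
In the congruence domain, the rank of $c+m\ZZ$ with $m\ge1$ is the number of prime factors of $m$, counted with multiplicity. Singletons have rank $\omega$ and $\varnothing$ has rank $\omega+1$. Since $2\cdot(\omega+1)=\omega+2$, incompleteness on the precondition $x\ge0$ is $\Sigma^{-1}_{\omega+2}$-complete.

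Every infinite even level occurs. Order $\D$ by a computable well-ordering of type $\alpha$ and let $A$ be the domain of its final segments. This domain is effective and has computable rank $\alpha$. The theorem applies to any infinite, coinfinite, decidable $I$ that contains the least state.
\end{example}

\subsection{The hardness of global completeness}

Call $A$ \emph{almost trivial} if there is a finite set $E$ such that $\rho(X)=X\cup\rho(X\cap E)$ for all c.e.\ sets $X$. The identity and $\top$ satisfy this with $E=\varnothing$.

\begin{theorem}\label{thm:global}
Let $A$ be effective. If $A$ is almost trivial, then $\CC(A)$ is a Boolean combination of c.e.\ sets. Otherwise $\CC(A)$ is $\Pi^0_2$-complete. If $A$ is also decidable, then it is almost trivial if and only if $\rho(\varnothing)$ is cofinite.
\end{theorem}

\begin{proof}
Suppose that $E$ witnesses almost triviality. If $f$ is complete on $X\cap E$, then $f(\rho(X))=f(X)\cup f(\rho(X\cap E))\subseteq\rho(f(X))$. Hence
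\begin{equation}\label{eq:almost}
 \CC(A)=\bigcap_{F\subseteq E}\CC(A,F),
\end{equation}
and Theorem~\ref{thm:main}(i) applies to each of these finitely many classes.

Suppose that $A$ is not almost trivial. By Lemma~\ref{lem:basic}(iii), $e\in\CC(A)$ iff for all finite $F$, all $x\in\rho(F)$ and all $t$ there is $s$ with $\varphi_{e,t}(\{x\})\subseteq\rho(\varphi_{e,s}(F))$. This is a $\Pi^0_2$ condition.

For every finite $E$ there are a c.e.\ set $X$ and a state $x\in\rho(X)$ outside $X\cup\rho(X\cap E)$. By continuity there is then a finite $F$ with
\[
 x\in\rho(F),\qquad x\notin F,\qquad x\notin\rho(F\cap E).
\]
Find such a pair $(F,x)$ by search and let $E^+=E\cup\{x\}$. The identity restricted to $E^+$ maps $F$ onto $F\cap E$ and fixes $x$, so it is incomplete on $F$. Put $E_0=\varnothing^+$ and $E_{k+1}=(E_k\cup\{k\})^+$. Let $f_z$ be the identity restricted to $\bigcup\{E_k\mid k\le|W_z|\}$. If $W_z$ is finite, then $f_z$ is not globally complete. If $W_z$ is infinite, then $f_z$ is the identity on $\D$, which is globally complete. This reduces $\Inf$ to $\CC(A)$.

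Finally, if $\rho(\varnothing)$ is cofinite, its complement witnesses almost triviality. Suppose instead that $\rho(\varnothing)$ is coinfinite and that $E$ is a witness. The complement of $E\cup\rho(\varnothing)$ is infinite and decidable, so it has an undecidable c.e.\ subset $X$. Then $\rho(X)=X\cup\rho(\varnothing)$ is undecidable, and $A$ is not decidable. \myqed
\end{proof}

Local and global completeness can thus have different complexities. For the sign domain, $\CC(A)$ is $\Pi^0_2$-complete while every $\CC(A,I)$ is a Boolean combination of c.e.\ sets.

\section{The existence of computable coverings}

We now ask how far the covering theorem of \cite{CG26} extends. We treat in turn the locally incomplete programs, several preconditions, and global completeness.

\subsection{Coverings of $\co{\CC(A,I)}$}

By Theorem~\ref{thm:main}, the class $\co{\CC(A,I)}$ is empty exactly when $A=\top$ or $G=\varnothing$. The next theorem settles all other cases.

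\begin{theorem}\label{thm:incomplete}
Let $A\ne\top$ be effective and let $I$ be a precondition with gap $G\ne\varnothing$. Then $\co{\CC(A,I)}$ is coverable if and only if at least one of the following holds:
\begin{enumerate}[(a)]
\item $I$ is decidable;
\item $G$ is infinite and $\D$ is not finitely generated.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). The triples $(e,g,y)$ with $g\in G$ and $\varphi_e(g)=y\notin\rho(\varnothing)$ form a c.e.\ set. For each of them put $\tau_s=\varphi_{e,s}\cup\{(g,y)\}$, and let $\psi$ be the union of those $\tau_s$ for which $y\notin\rho(\tau_s(I))$. This test is decidable and $\tau_0$ passes it. By continuity $\psi(g)=y\notin\rho(\psi(I))$, so $\psi$ is incomplete on $I$. If $\varphi_e$ is incomplete on $I$, choose $g\in G$ with $y=\varphi_e(g)\notin\rho(\varphi_e(I))$. For this triple every test succeeds and $\psi=\varphi_e$. The programs for the functions $\psi$ therefore form a c.e.\ covering.

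\smallskip
Assume (b). For each triple $(e,g,y)$ with $g\in\rho(I)$ and $\varphi_e(g)=y$, we enumerate a function $\psi$. At stage $s$ we copy $\varphi_{e,s}$ into $\psi$, provided that $y\notin\rho(\varphi_{e,s}(I_s))$. If this test ever fails, we stop copying and repeat the following two steps.
\begin{enumerate}
\item Find a state $v$ outside the closure of the current, finite range of $\psi$. Let $x$ be the fresh element of $\rho(I)$ and set $\psi(x)=v$.
\item Wait until $x$ appears in $I$.
\end{enumerate}
The state $v$ exists because $\D$ is not finitely generated. Since $G$ is infinite, the loop eventually picks some $x\in G$ and then waits forever. The last value $v$ lies outside $\rho(\psi(I))$, so $\psi$ is incomplete on $I$. If the test never fails, then $\psi=\varphi_e$ and $y\notin\rho(\varphi_e(I))$ by continuity, so $\psi$ is again incomplete on $I$. Every incomplete $\varphi_e$ has a triple for which the test never fails. We have obtained a c.e.\ covering.

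\smallskip
Conversely, assume that the class is coverable and that (b) fails. We prove that $I$ is decidable, and may suppose that it is infinite. We shall find a finite function $\sigma$ and a state $y$ such that, for all $x\notin\dom(\sigma)$,
\begin{equation}\label{eq:test}
 x\notin I\iff\sigma\cup\{(x,y)\}\subseteq\varphi_e\text{ for some }e\in\co{\CC(A,I)}.
\end{equation}
It suffices to let $e$ range over a c.e.\ covering, so (\ref{eq:test}) makes $\co{I}$ c.e.\ and $I$ decidable.

If $G$ is finite, take $y\notin\rho(\varnothing)$ and $\sigma=G\times\{y\}$. For $x\notin I$, the function $\sigma\cup\{(x,y)\}$ is itself incomplete on $I$. For $x\in I$, each of its extensions $f$ has $f(G)=\{y\}\subseteq f(I)$ and is complete on $I$.

If $\D$ is finitely generated, take a minimal finite generating set $\{y_1,\dots,y_k\}$. Here $k\ge1$ because $A\ne\top$. Choose distinct $x_1,\dots,x_{k-1}\in I$ and some $g\in G$, and put
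\[
 y=y_k,\qquad\sigma=\{(x_1,y_1),\dots,(x_{k-1},y_{k-1}),(g,y)\}.
\]
By minimality $y\notin\rho(\{y_1,\dots,y_{k-1}\})$, so $\sigma\cup\{(x,y)\}$ is incomplete on $I$ when $x\notin I$. For $x\in I$, each of its extensions $f$ has $\rho(f(I))=\D$ and is complete on $I$. \myqed
\end{proof}

If $A$ is decidable and $I$ is not, then $G$ is necessarily infinite. So for intervals, zones and octagons the locally incomplete programs are coverable for \emph{every} precondition. For signs, congruences and affine subspaces they are coverable exactly when the precondition is decidable.

\subsection{Coverings for several preconditions}

Let $I_1,\dots,I_m$ be preconditions with gaps $G_1,\dots,G_m$, and write
\[
 \CC(A,I_1,\dots,I_m)=\CC(A,I_1)\cap\dots\cap\CC(A,I_m).
\]
We call a partial computable function \emph{good} if it is complete on every $I_j$. A value taken on $G_j$ has to be justified by values taken on $I_j$. The arguments that supply these values may lie in another gap and need justification in turn. The following condition ensures that this process can be brought to an end.

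\begin{definition}
A finite family of preconditions is \emph{acyclic} if it can be listed as $I_1,\dots,I_m$ so that none of the sets $B_k=I_k\cap(G_{k+1}\cup\dots\cup G_m)$ has an infinite c.e.\ subset.
\end{definition}

A single precondition is acyclic, so the covering theorem of \cite{CG26} corresponds to the case $m=1$ below. Families of finite sets and nested families are acyclic as well.

\begin{theorem}\label{thm:several}
Let $A$ be effective and decidable. Suppose that $A$ is Noetherian or that $I_1,\dots,I_m$ is acyclic. Then there is a total computable function $t$ whose range is a covering of $\CC(A,I_1,\dots,I_m)$, and
\[
 \CC(A,I_1,\dots,I_m)=\{e\mid\varphi_{t(e)}=\varphi_e\}.
\]
\end{theorem}

\begin{proof}
The good finite functions $\sigma$ form a c.e.\ set. Indeed, $\sigma(\rho(I_j))$ can be computed because $\rho(I_j)$ is decidable, and its inclusion in $\rho(\sigma(I_j))$ is semidecidable. Let $\varphi_{t(e)}$ be the union of all good finite subfunctions of $\varphi_e$. By (\ref{eq:complete}) this union is good. It remains to show that if $f$ is good and $x\in\dom(f)$, then some good finite $\sigma\subseteq f$ is defined at $x$.

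If $A$ is Noetherian, choose finite sets $F_j\subseteq I_j$ with $\rho(f(F_j))=\rho(f(I_j))$. The restriction of $f$ to $\{x\}\cup F_1\cup\dots\cup F_m$ is good.

Now let the family be acyclic, listed as in the definition. The set
\[
 N_k=I_k\setminus B_k=I_k\cap\bigcap_{j>k}\bigl(I_j\cup\co{\rho(I_j)}\bigr)
\]
is c.e., and it is disjoint from $G_j$ for all $j\ge k$. Since $\rho(f(N_k))$ is decidable,
\[
 E_k=\{a\in I_k\cap\dom(f)\mid f(a)\notin\rho(f(N_k))\}
\]
is a c.e.\ subset of $B_k$, and is therefore finite. By its definition, $\rho(f(I_k))=\rho(f(N_k\cup E_k))$.

Put $D_m=\{x\}\cup E_1\cup\dots\cup E_m$. For $j=m,\dots,1$, use the goodness of $f$ and continuity to choose a finite $F_j\subseteq N_j$ with
\[
 f(D_j\cap G_j)\subseteq\rho(f(F_j\cup E_j)),
\]
and put $D_{j-1}=D_j\cup F_j$. Let $\sigma$ be the restriction of $f$ to $D_0$. The sets $F_1,\dots,F_j$ miss $G_j$, so $D_0\cap G_j=D_j\cap G_j$. Also $F_j\cup E_j\subseteq D_0\cap I_j$. Hence $\sigma(G_j)\subseteq\rho(\sigma(I_j))$ for every $j$, and $\sigma$ is good. \myqed
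\end{proof}

For two preconditions over a chain-closed domain, these sufficient conditions are also necessary. The proof needs two sets of outputs that have the same abstraction but reach it only in the limit. We obtain them from the classical argument that a countable closed subset of Cantor space has an isolated point.

\begin{lemma}\label{lem:interleave}
Let $A$ be effective, chain-closed and not Noetherian. There are a finite set $Z$ and a computable sequence $(u_k)_{k\in\omega}$ such that:
\begin{enumerate}[(a)]
\item $u_k\notin\rho(Z\cup\{u_0,\dots,u_{k-1}\})$ for all $k$;
\item $\rho(Z\cup\{u_k\mid k\text{ even}\})=\rho(Z\cup\{u_k\mid k\text{ odd}\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the range of an infinite computable growing sequence $(y_k)$. Let $\mathcal{T}$ be the family of infinite sets of the form $C\cap Y$ with $C\in A$. It contains $Y$ and is countable, so we can list it as $T_0,T_1,\dots$, not necessarily effectively. We claim that there are $T\in\mathcal{T}$ and a finite $Z\subseteq T$ such that no $T'\in\mathcal{T}$ satisfies $Z\subseteq T'\subsetneq T$.

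Suppose not. We build a decreasing sequence $X_k\in\mathcal{T}$ and a strictly increasing sequence of finite sets $Z_k\subseteq X_k$, starting from $X_0=Y$ and $Z_0=\varnothing$. At step $k$ choose $X'\in\mathcal{T}$ with $Z_k\subseteq X'\subsetneq X_k$, and choose $w_k\in X_k\setminus X'$. If $w_k\in T_k$, let $X_{k+1}=X'$ and obtain $Z_{k+1}$ by adding to $Z_k$ any new element of $X'$. If $w_k\notin T_k$, let $X_{k+1}=X_k$ and $Z_{k+1}=Z_k\cup\{w_k\}$.

Since $A$ is chain-closed, the infinite set $T^*=Y\cap\bigcup_l\rho(Z_l)$ belongs to $\mathcal{T}$. It contains every $Z_k$. It is contained in every $X_k$, because $X_k$ contains all the $Z_l$ and is the intersection of $Y$ with an element of $A$. So $T^*$ differs from $T_k$ at $w_k$ for every $k$. This contradiction proves the claim.

Take $T$ and $Z$ as in the claim. For any infinite c.e.\ set $V\subseteq T$, the set $Y\cap\rho(Z\cup V)$ belongs to $\mathcal{T}$ and lies between $Z$ and $T$. It therefore equals $T$, and $\rho(Z\cup V)=\rho(T)$. Since $T$ is infinite and c.e., $(y_k)$ has a computable subsequence $(u_k)$ that lies in $T$ and starts after all elements of $Z$. Property (a) holds because $(y_k)$ is growing. In (b), both sides equal $\rho(T)$. \myqed
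\end{proof}

\begin{theorem}\label{thm:pairs}
Let $A$ be effective, decidable and chain-closed. Then $\CC(A,I_1,I_2)$ is coverable if and only if $A$ is Noetherian or the pair $I_1,I_2$ is acyclic.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:several}. Suppose that neither condition holds. Then there are infinite c.e.\ sets $P\subseteq I_1\cap G_2$ and $Q\subseteq I_2\cap G_1$, which are disjoint. If $\dom(f)\subseteq P\cup Q$, then $f(I_1)=f(G_2)=f(P)$ and $f(I_2)=f(G_1)=f(Q)$. Such an $f$ is therefore good exactly when $\rho(f(P))=\rho(f(Q))$.

Take $Z$ and $(u_k)$ from Lemma~\ref{lem:interleave}. Fix a finite function $\sigma_0$ with domain in $P\cup Q$ such that $\sigma_0(P)=Z\cup\{u_0\}$ and $\sigma_0(Q)=Z$. A \emph{ladder} is a computable sequence $\sigma_0\subseteq\sigma_1\subseteq\cdots$ with $\sigma_k=\sigma_{k-1}\cup\{(x_k,u_k)\}$ for $k\ge1$, where $x_k\notin\dom(\sigma_{k-1})$ lies in $P$ for even $k$ and in $Q$ for odd $k$.

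The union of a ladder is good, by (b). On the other hand, no $\tau$ with $\sigma_0\subseteq\tau\subseteq\sigma_k$ is good. To see this, let $l$ be largest with $u_l\in\rng(\tau)$. One of $\tau(P)$ and $\tau(Q)$ contains $u_l$, while the other is a subset of $Z\cup\{u_0,\dots,u_{l-1}\}$. By (a) their closures differ.

Assume that a c.e.\ covering exists. Since ladders exist, some of its functions extend $\sigma_0$. List all of these effectively as $\psi_0,\psi_1,\dots$, with repetitions allowed. We build a ladder as follows. Given $\sigma_k$, the good function $\psi_k$ is not contained in $\sigma_k$, so a search finds a pair $(a_k,b_k)\in\psi_k\setminus\sigma_k$. Choose $x_{k+1}$ in the required set, $P$ or $Q$, outside $\dom(\sigma_k)\cup\{a_0,\dots,a_k\}$.

The union of this ladder is good, extends $\sigma_0$, and contains none of the pairs $(a_k,b_k)$. It differs from every $\psi_k$, a contradiction. \myqed
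\end{proof}

For example, the programs for which intervals are complete both on the even integers and on the odd integers are not coverable. More generally, the same property of the domain governs both hardness and the loss of coverings.

\begin{corollary}
For an effective, decidable and chain-closed domain $A$, the following are equivalent:
\begin{enumerate}[(i)]
\item $A$ satisfies the ACC;
\item every class $\CC(A,I)$ is $\Delta^0_2$;
\item no class $\CC(A,I)$ is $\Pi^0_2$-complete;
\item every class $\CC(A,I_1,\dots,I_m)$ is coverable;
\item every class $\CC(A,I_1,I_2)$ is coverable.
\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, then $A$ is Noetherian, and Theorems~\ref{thm:main} and~\ref{thm:several} give the other four statements. If (i) fails, then $A$ is not Noetherian. Apply Lemma~\ref{lem:interleave} and put $I_1=Z\cup\{u_k\mid k\text{ even}\}$ and $I_2=Z\cup\{u_k\mid k\text{ odd}\}$. The even terms lie in $I_1\cap G_2$ and the odd terms lie in $I_2\cap G_1$. So $\CC(A,I_1)$ is $\Pi^0_2$-complete by Theorem~\ref{thm:main}, and $\CC(A,I_1,I_2)$ is not coverable by Theorem~\ref{thm:pairs}. \myqed
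\end{proof}

\subsection{Coverings of the global classes}

On a single precondition over an effective decidable domain, the complete programs are always coverable and the incomplete ones may not be. Globally the roles are exchanged. For a finite $F\subseteq\ZZ^d$, let $\mathrm{conv}(F)$ be the set of integer points in its convex hull, and let $\mathrm{box}(F)$ be the least product of integer intervals containing it. Both are empty when $F$ is.

\begin{theorem}\label{thm:globalcover}
Let $A$ be effective.
\begin{enumerate}[(i)]
\item $\co{\CC(A)}$ is coverable.
\item If $A$ is finite, then $\CC(A)$ is coverable if and only if $\rho(\varnothing)$ is cofinite.
\item If $\D=\ZZ^d$ and $\mathrm{conv}(F)\subseteq\rho(F)\subseteq\mathrm{box}(F)$ for all finite $F$, then $\CC(A)$ is not coverable. This applies to intervals, zones and octagons.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:basic}(iii), the class is the union of the classes $\co{\CC(A,F)}$ for finite $F$. The construction in case (a) of Theorem~\ref{thm:incomplete} is uniform in $F$, and it lists nothing when $\co{\CC(A,F)}$ is empty. Take the union of the resulting coverings.

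\smallskip
(ii) A finite effective domain is Noetherian, hence decidable. If $\rho(\varnothing)$ is cofinite, a covering exists by (\ref{eq:almost}) and Theorem~\ref{thm:several}. Otherwise, as $A$ is finite, there is $c\notin\rho(\varnothing)$ for which the decidable set $Q=\{x\mid\rho(\{x\})=\rho(\{c\})\}$ is infinite. Let $\psi$ be globally complete with $\psi(c)=c$. For $x\in Q$ we have $c\in\psi(\rho(\{x\}))\subseteq\rho(\psi(\{x\}))$, so $\psi(x)$ is defined.

Given a c.e.\ covering, list as $\psi_0,\psi_1,\dots$ those of its functions that fix $c$. The identity is one of them. Enumerate $Q\setminus\{c\}$ without repetitions as $q_0,q_1,\dots$. Let $f(q_k)$ be the first element of $Q$ different from $\psi_k(q_k)$, and let $f$ be the identity elsewhere. This function is total and computable, and $\rho(\{f(x)\})=\rho(\{x\})$ for all $x$. Hence $\rho(f(X))=\rho(X)$ for all c.e.\ sets $X$, and $f$ is globally complete. It fixes $c$ and differs from every $\psi_k$, a contradiction.

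\smallskip
(iii) Let $v=(1,0,\dots,0)$. Given a c.e.\ covering, list as $\psi_1,\psi_2,\dots$ those of its functions that are defined at the origin. Again the identity is one of them. The origin lies in $\rho(\{kv,-kv\})$ and $\rho(\varnothing)=\varnothing$, so completeness forces $\psi_k$ to be defined at $kv$ or at $-kv$. Run both computations in parallel, and let $m_k$ be the absolute value of the first coordinate of the first result obtained. Define an increasing computable $u:\ZZ\to\ZZ$ by
\[
 u(0)=0,\qquad u(k)=u(k-1)+m_k+1,\qquad u(-k)=-u(k)\qquad(k\ge1).
\]
The total function $f(x)=u(x_1)\,v$ differs from $\psi_k$ at $kv$ or at $-kv$.

Yet $f$ is globally complete. If $F$ is finite and $x\in\rho(F)\subseteq\mathrm{box}(F)$, then $a_1\le x_1\le b_1$ for some $a,b\in F$. So $f(x)$ lies on the segment from $f(a)$ to $f(b)$, and $f(x)\in\mathrm{conv}(f(F))\subseteq\rho(f(F))$. By Lemma~\ref{lem:basic}(iii), $f$ should occur among the $\psi_k$, a contradiction. \myqed
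\end{proof}

Hardness alone does not rule out a global covering. Take the domain of final segments of $\omega$ from Example~\ref{ex:rank}. Its class $\CC(A)$ is $\Pi^0_2$-complete by Theorem~\ref{thm:global}. Its globally complete functions are the nondecreasing ones defined on an initial segment of $\omega$. Truncating each $\varphi_e$ at its first divergence or descent gives a c.e.\ covering.

\section{Conclusion}

For an effective domain, the place of local completeness in the arithmetical hierarchy, and in the finite Ershov hierarchy, is determined by four data: the size of the precondition, the size of its gap, the height of the domain, and whether all abstract elements are finitely generated. The conjecture of \cite{CG26} holds for Noetherian effective domains and fails for intervals. Among effective, decidable and chain-closed domains, the ascending chain condition, usually imposed to make fix-point iteration terminate, is exactly what keeps all local completeness classes in $\Delta^0_2$. It is also exactly what allows the covering theorem to pass from one precondition to any finite number.

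Three questions remain open. Theorem~\ref{thm:rank} does not give the exact degree in case (ii) of Theorem~\ref{thm:main} when the domain has no computable rank or the gap has no infinite c.e.\ subset. For a given family of three or more preconditions we have only sufficient conditions for a covering. Finally, we do not have a structural description of the infinite domains whose global completeness class is coverable.

\end{document}
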